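# Safe Multi-Objective Reinforcement Learning from Demonstrations: Second-Smallest Margins and the Power of a Point

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe multi-objective reinforcement learning attains zero constraint violation when the learner can execute a strictly safe policy. We ask how many recorded trajectories of that policy can replace the policy itself. Consider $S$ states, horizon $H$, and several constraints whose two smallest normalized margins are $\varrho_1\le\varrho_2$. The answer is $\widetilde\Theta(HS/\varrho_1+1/\varrho_2^2)$ with few actions and $\widetilde\Theta(HS/\varrho_1+1/(\varrho_1\varrho_2))$ with many actions, whereas behavior cloning needs order $1/\varrho_1^2$. Both rates follow from one theorem for arbitrary convex requirements on the vector of rewards and costs. Among the chords of the target set through the demonstrator's value vector, the smallest length governs the first regime, and the smallest product of the two parts governs the second. A single weighted cloning algorithm attains both rates without knowing the value vector, and the lower bounds hold even when it is known. The theorem also quantifies how smoothing a Tchebycheff objective reduces the number of demonstrations needed.

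## 1 Introduction

Safe multi-objective reinforcement learning (MORL) trades off several rewards while keeping several expected costs below thresholds. Li et al. (2026) study three levels of prior knowledge about a strictly safe policy $\pi^\dagger$. If $\pi^\dagger$ and its costs are known, every executed policy can be kept safe. If only $\pi^\dagger$ is known, the same holds after running it for $\widetilde{\mathcal O}(\varrho_1^{-2})$ episodes, where $\varrho_1$ is its smallest normalized margin. If neither is known, their guarantee weakens to constant cumulative violation.

A common situation lies between the last two levels. An operator or a retired controller has run the system safely, and only its log remains. Cloning the log is the obvious response. However, if the demonstrator tosses a fair coin between actions of costs $0$ and $1$, its clone is reliably safe only after order $\varrho_1^{-2}$ trajectories. We therefore ask:

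> *How many demonstrations of a strictly safe policy does zero constraint violation require, and which features of the constraints determine this number?*

There are three difficulties. First, the log may be too short to estimate the tightest margin at all. Second, biasing the clone away from one constraint can push it across another. Third, when actions rarely repeat, the log does not reveal whether an outcome was caused by the action or by chance, so the effect of a bias is unknown.

**Contributions.** **(i)** For an arbitrary closed convex target set of value vectors, we propose `NWBC` (Normal-Weighted Behavior Cloning). We bound its sample size by three local quantities of the set, called depth, width, and power. **(ii)** We prove lower bounds for every target set. They match up to logarithmic factors when the number of actions is at most $HS$, and also when it is polynomially large in the inverse depth. The two regimes have different rates. **(iii)** We deduce that zero-violation learning is governed by the two smallest margins, and we obtain the sharp dependence on the smoothing parameter for smooth Tchebycheff requirements.

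**Related Work.** Zero-violation algorithms typically take an executable safe policy as input (Liu et al., 2021; Yu et al., 2024; Li et al., 2026; Zuo and Stradi, 2026). Convex target sets of value vectors appear in Miryoosefi et al. (2019).

In imitation learning, Rajaraman et al. (2020) prove an expected value gap of $\widetilde{\mathcal O}(H^2S/N)$ from $N$ demonstrations, independently of the number of actions. This gap is signed, so its expectation gives no safety guarantee. Our $HS$ lower bound adapts their construction. Foster et al. (2024) give high-probability bounds with leading term $\sqrt{\sigma^2\log|\Pi|/N}$ for a policy class $\Pi$, and show that $N^{-1/2}$ is unavoidable when rewards are unobserved. We use their variance $\sigma^2$. Simão et al. (2020) observe rewards, and state an error of order $\sqrt{S|\mathcal A|/N}$ for an estimated baseline. For stochastic demonstrators, these high-probability bounds require order $\varrho_1^{-2}$ trajectories in the worst case.

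Our cloning step is reward-weighted regression (Peters and Schaal, 2007). Russo (2026) identifies its population improvement with a variance of action values. Absorbing sampling error into a negative quadratic term is familiar from offset complexities (Liang et al., 2015), and Lemma 11 uses the Bellman function method (Nazarov et al., 2001).

## 2 Preliminaries

We use the model of Li et al. (2026), with $S$ states, a finite action set $\mathcal A$, horizon $H$, $m$ rewards, and $n$ costs. At step $h$, the rewards and costs, all in $[0,1]$, and the next state are drawn from an unknown law depending only on $(h,s_h,a_h)$. Each cost vanishes outside $d$ known steps. The case $d=1$ is stepwise safety and $d=H$ is cumulative safety.

**Signals and Value Vectors.** A *signal* is an observed sequence $x_h\in[0,b_h]$, where the known bounds satisfy $\sum_hb_h=1$. Dividing rewards by $H$ and costs by $d$ gives $k=m+n$ signals $x_{i,h}\in[0,b_{i,h}]$. Let $J(\pi)\in[0,1]^k$ collect their expected totals under $\pi$. On $\mathbb R^k$, $\|\cdot\|$ is the maximum norm.

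**Target Sets.** The learner is given a closed convex set $\mathcal C\subsetneq\mathbb R^k$. A policy is *acceptable* if $J(\pi)\in\mathcal C$. Safety with thresholds $\tau_j$ corresponds to
$$\mathcal C_{\rm safe}=\{y:\ y_{m+j}\le\tau_j/d\text{ for all }j\in[n]\}.$$

**Assumption 1 (Demonstrations).** The learner receives independent trajectories, including rewards and costs, of an unknown stochastic Markov policy $\pi^\dagger$. The vector $z^\dagger=J(\pi^\dagger)$ lies in the interior of $\mathcal C$.

## 3 Geometry of the Target Set

**Definition 2 (Depth, width, and power).** For an interior point $z$ and $\|v\|=1$, let $R_z(v)=\sup\{t:z+tv\in\mathcal C\}$. Define
$$\varepsilon(z)=\inf_vR_z(v),\qquad \omega(z)=\inf_v\,[R_z(v)+R_z(-v)],\qquad p(z)=\inf_vR_z(v)R_z(-v).$$

The last two quantities may be infinite, and $\varepsilon^2\le p\le\omega^2/4$. The name of $p$ comes from the intersecting chords theorem for a circle.

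For a given reference point $z^{\rm ref}$, preference $\lambda$ in the simplex, and $\mu>0$, write the normalized smooth Tchebycheff function as
$$F(y)=\mu\log\sum_{i=1}^m\exp\big(\lambda_i(z_i^{\rm ref}-y_i)/\mu\big).$$

**Proposition 3.**

(i) Let $\mathcal C=\mathcal C_{\rm safe}$ and $n\ge2$, and sort the margins $\tau_j/d-z_{m+j}$ as $\varrho_1\le\varrho_2\le\cdots$. Then $\varepsilon=\varrho_1$, $\omega=\varrho_1+\varrho_2$, and $p=\varrho_1\varrho_2$.

(ii) Let $\mathcal C=\{y:F(y)\le F(z)+\varrho_0\}$ with $\varrho_0>0$. Then $\varepsilon\ge\varrho_0$ and $p\ge\varrho_0\max\{\varrho_0,2\mu\}$. Call the problem *balanced* if $m=2$, $\lambda=(\frac12,\frac12)$, and $z_1^{\rm ref}-z_1=z_2^{\rm ref}-z_2$. In that case $\varepsilon=2\varrho_0$ and $\omega^2=\mathcal O(\varrho_0(\varrho_0+\mu))$.

A supporting hyperplane at a boundary point nearest to $z$ gives a *normal* $u$ with
$$\|u\|_1=1,\qquad \langle u,y-z\rangle\le\varepsilon(z)\quad\text{for all }y\in\mathcal C.\tag{1}$$
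Whatever its shape, $\mathcal C$ contains a paraboloid and a truncated cube aligned with this normal.

**Proposition 4.** Evaluate $\varepsilon,\omega,p$ at $z$, and let $u$ satisfy (1). Then $z+y\in\mathcal C$ under either of the following conditions:

(i) $\langle u,y\rangle+(4\varepsilon/p)\|y\|^2\le\varepsilon/16$;

(ii) $\langle u,y\rangle\le\varepsilon/16$ and $\|y\|\le\omega/64$.

**Performance Metric.** Fix $H,S,|\mathcal A|,d$. Let $N^*(\mathcal C,z)$ be the smallest log size from which some rule returns an acceptable policy with probability at least $0.99$, on every instance with $z^\dagger=z$. The rule may know $z$, may randomize, and may return a mixture or a history-dependent policy.

## 4 Safe Multi-Objective RL from Demonstrations

`NWBC` splits its log into three parts of $N$ trajectories each. For $\delta\in(0,1)$, set
$$\ell=\ln\frac{20kHN}{\delta},\qquad \nu=\sqrt{\frac\ell N},\qquad \kappa=HS\nu^2,\qquad \chi=\sqrt{HS|\mathcal A|}\,\nu.$$
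Let $c$ be a small absolute constant and $C_0$ a large one. An interior point $z$ is *admissible* if it satisfies at least one of
$$N\ge C_0\ell\left(\frac{HS}{\varepsilon(z)}+\frac1{p(z)}\right),\tag{P}$$
$$N\ge C_0\ell\left(\frac{HS+\sqrt{HS|\mathcal A|}}{\varepsilon(z)}+\frac1{\omega(z)^2}\right).\tag{W}$$

**Algorithm 1** `NWBC`: Normal-Weighted Behavior Cloning

1. Average the signal totals in the first part to obtain $\widehat z$. Among admissible points within distance $\nu$ of $\widehat z$, choose $z$ whose depth is at most $32/31$ times the infimum. If there is no such point, return any policy.
2. Take a normal $u$ at $z$. Define a signal and its remaining total by
$$x_h^\circ=\sum_i\big[u_i^+x_{i,h}+u_i^-(b_{i,h}-x_{i,h})\big],\qquad G_h=\sum_{h'\ge h}x^\circ_{h'}.$$
3. In the second part, let $\widehat Q_h(s,a)$ and $\widehat V_h(s)$ average $G_h$ over the visits to $(h,s,a)$ and $(h,s)$. Set
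$$\widetilde\sigma=\chi+\Big[\frac1N\sum_{t,h}\big(\widehat Q_h(s_h^t,a_h^t)-\widehat V_h(s_h^t)\big)^2\Big]^{1/2}.$$
4. If (P) holds at $z$, set $\eta=c\min\{1,p(z)/\varepsilon(z)\}$. Otherwise set $\eta=c\min\{1,\omega(z)/\widetilde\sigma\}$.
5. Using the third part, return the following policy, chosen arbitrarily at unvisited states:
$$\widehat\pi_h(a|s)\ \propto\ \sum_t(1-\eta G_h^t)\,\mathbf 1\{(s_h^t,a_h^t)=(s,a)\}.$$

Our claims concern sample size. We do not address the computational cost of Step 1 for a general set.

**Theoretical Results.** The algorithm succeeds whenever the unknown vector $z^\dagger$ is admissible.

**Theorem 5 (Guarantee of `NWBC`).** Suppose Assumption 1 holds and $z^\dagger$ satisfies (P) or (W). With probability at least $1-\delta$,
$$J(\widehat\pi)\in\tfrac12(z^\dagger+\mathcal C)\subseteq\mathcal C.$$

**Theorem 6 (Lower bounds).** Let $H\ge2$, $S\ge3$, $|\mathcal A|\ge2$, and $d\in\{1,H\}$. For every target set and every interior point $z\in[\frac14,\frac34]^k$ with $\varepsilon=\varepsilon(z)\le1/100$,
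$$N^*(\mathcal C,z)=\Omega\left(\frac{HS}{\varepsilon}+\frac1{\omega^2}\right).$$
If $|\mathcal A|\ge\varepsilon^{-5}$, then also $N^*(\mathcal C,z)=\Omega(1/p)$. The constants are absolute.

**Corollary 7 (Demonstration complexity).** Under the conditions of Theorem 6,
$$N^*(\mathcal C,z)=\begin{cases}\widetilde\Theta\left(HS/\varepsilon+1/\omega^2\right),&2\le|\mathcal A|\le HS,\\[2pt] \widetilde\Theta\left(HS/\varepsilon+1/p\right),&|\mathcal A|\ge\varepsilon^{-5},\end{cases}$$
where the hidden factors are logarithmic in $k,H,S$, and $1/\varepsilon$.

For intermediate $|\mathcal A|$, the complexity lies between these two expressions. We do not determine the interpolation.

## 5 Extensions

### 5.1 Zero Constraint Violation Throughout Learning

Li et al. (2026, Section 6.1) prove the following for their algorithm `CSTRL-UC`. Suppose it is given a strictly safe policy with unknown costs and smallest normalized margin $\varrho$, and $T>1+8\ln(4nT/\delta)/\varrho^2$. Then, with probability at least $1-\delta$, it executes only safe policies for $T$ episodes.

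For $\mathcal C_{\rm safe}$, Theorem 5 says that $\widehat\pi$ retains half of every margin of $\pi^\dagger$. It can therefore serve as the input of `CSTRL-UC`. Conversely, the first policy of any zero-violation learner must be safe and is computed from the log alone. Proposition 3 now gives the answer to our question.

**Corollary 8.** Let $n\ge2$, and suppose the conditions of Theorem 6 hold. The number of demonstrations necessary and sufficient for zero-violation learning with probability $0.99$ is
$$\widetilde\Theta\left(\frac{HS}{\varrho_1}+\frac1{\varrho_2^2}\right)\ \text{ if }|\mathcal A|\le HS,\qquad \widetilde\Theta\left(\frac{HS}{\varrho_1}+\frac1{\varrho_1\varrho_2}\right)\ \text{ if }|\mathcal A|\ge\varrho_1^{-5}.$$

For example, fix $H,S$ and let $\varrho_2=\sqrt{\varrho_1}$. The two rates are $\varrho_1^{-1}$ and $\varrho_1^{-3/2}$, compared with $\varrho_1^{-2}$ for ordinary cloning.

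### 5.2 Smooth Tchebycheff Requirements

Suppose the returned policy must keep $F$ below a given level, which the demonstrator meets with slack $\varrho_0$. Proposition 3 and Theorems 5 and 6 yield the following.

**Corollary 9.** For any number of actions,
$$\widetilde{\mathcal O}\left(\frac{HS}{\varrho_0}+\frac1{\varrho_0(\varrho_0+\mu)}\right)$$
demonstrations suffice. For balanced problems satisfying the conditions of Theorem 6, this is optimal up to logarithmic factors.

Safety can be imposed at the same time. Each end of a chord of the intersection lies on the boundary of one of the two sets. Theorem 5 therefore applies with $\varepsilon\ge\min\{\varrho_0,\varrho_1\}$ and
$$p\ge\min\big\{\varrho_0\max\{\varrho_0,2\mu\},\ \varrho_0\varrho_1,\ \varrho_1\varrho_2\big\}.$$

## 6 Theoretical Analysis

### 6.1 Proof Sketch of Theorem 5

Let $\Delta=J(\widehat\pi)-z^\dagger$, and let $\sigma^2$ be the total variance of the demonstrator's advantages for $x^\circ$. Along $u$, weighting gains $\eta\sigma^2$, while sampling loses order $\sigma\nu$. In any coordinate, weighting moves the value by at most order $\eta\sigma$. The gain is thus quadratic in the unknown $\sigma$, and the side effect is linear. Eliminating $\sigma$ confines $\Delta$ to a paraboloid, which fits inside the target set when $\eta$ is of order $\min\{1,p/\varepsilon\}$. With few actions, $\sigma$ can be estimated, so the side effect can be capped directly at order $\omega$. Appendix C gives the details.

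### 6.2 Proof Sketch of Theorem 6

We confine all value vectors to one chord, with parts $R_+\le R_-$. Each logged action has a hidden type whose correlation with the observed outcome is $\beta$. If no action repeats, the log carries no information about $\beta$. The case $\beta=1$ limits the learner's bias toward favorable outcomes to order $R_-$. For $\beta$ of order $\sqrt{R_+/R_-}$, this bias gains only order $R_+$, against noise of order $\beta/\sqrt N$. Hence $N$ must be at least of order $1/(R_+R_-)$. Appendix D gives the details.

## 7 Conclusion

A log can replace a strictly safe policy, and the chords through the demonstrator's value vector determine how long it must be. For safety constraints, this singles out the second-smallest margin and produces a polynomial separation between few and many actions. Intermediate action counts and demonstrators with memory remain open.

## Appendix A. Proof of Proposition 3

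(i) The depth is clearly $\varrho_1$. The two ends of a bounded chord lie on different constraints, at distances no smaller than the respective margins. Equality holds for the direction with entries $+1$ and $-1$ on the two tightest constraints and $0$ elsewhere.

(ii) The function $F$ is $1$-Lipschitz, so $\varepsilon\ge\varrho_0$ and $p\ge\varrho_0^2$. For $\|v\|=1$, Hoeffding's lemma gives
$$F(z+tv)-F(z)\le t\langle\nabla F(z),v\rangle+\frac{t^2}{2\mu}.$$
The two values of $t$ at which the right side equals $\varrho_0$ have product $-2\mu\varrho_0$. Thus $p\ge2\mu\varrho_0$.

In the balanced case, $F$ is $\frac12$-Lipschitz and grows at rate $\frac12$ along $(-1,-1)$, so $\varepsilon=2\varrho_0$. Along $(1,-1)$ its increment is $\mu\log\cosh(t/(2\mu))$. The inequality $\log\cosh s\ge\min\{s^2,|s|\}/3$ gives the bound on $\omega$. ∎

## Appendix B. Proof of Proposition 4

Choose $v_0$ with $\|v_0\|=\langle u,v_0\rangle=1$, and put $y'=2y-\varepsilon v_0/4$. Since $z+\varepsilon v_0/4\in\mathcal C$, convexity reduces the claim to $z+y'\in\mathcal C$. Under either condition,
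$$b:=-\langle u,y'\rangle=\varepsilon/4-2\langle u,y\rangle\ge\varepsilon/8.$$
Write $y'=tv$ with $t=\|y'\|$. By (1), $R_z(-v)\le\varepsilon t/b$. We show that $R_z(v)\ge t$.

Under (i), we have $R_z(v)\ge pb/(\varepsilon t)$. This suffices if $p=\infty$. Otherwise it suffices because
$$pb/\varepsilon\ge p/8+8\|y\|^2\ge\varepsilon^2/8+8\|y\|^2\ge t^2.$$

Under (ii), if $\omega\le64\varepsilon$, then $\|y\|\le\varepsilon$ and $z+y\in\mathcal C$ directly. Otherwise $t\le\omega/16$ and $R_z(-v)\le8t$. Hence $R_z(v)\ge\omega-8t\ge t$. ∎

## Appendix C. Proof of Theorem 5

Write $\mathbb E$ for expectation over a fresh trajectory of $\pi^\dagger$, with all data-dependent functions held fixed. Put $\|f\|_2^2=\mathbb Ef^2$. The letter $C$ denotes absolute constants that do not depend on $c$ or $C_0$.

For a signal $x$, let $V_h$, $Q_h$, and $A_h=Q_h-V_h$ be the value, action-value, and advantage functions of $\pi^\dagger$. Functions indexed by $h$ are evaluated at $s_h$ or $(s_h,a_h)$. The variables $\zeta_h=x_h+V_{h+1}-V_h$ are martingale differences whose sum lies in $[-1,1]$, and $\mathbb E[\zeta_h|s_h,a_h]=A_h$. Therefore
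$$\sigma_x^2:=\sum_h\|A_h\|_2^2\le\sum_h\|\zeta_h\|_2^2\le1.$$
A superscript $\circ$ refers to $x^\circ$, and $\sigma=\sigma_{x^\circ}$. Under any policy $\pi$, the expected total of $x^\circ$ is $\langle u,J(\pi)\rangle$ plus a constant.

### C.1 Lemmas

**Lemma 10.** Conditionally on the first part, with probability at least $1-6HNe^{-\ell}$,
$$\sigma\le C\widetilde\sigma\qquad\text{and}\qquad\widetilde\sigma\le C(\sigma+\chi).$$

*Proof.* Fix $h$ and condition on the pairs $(s_h^t,a_h^t)$ in the second part. At most $N$ pairs are visited. For a pair with $N'$ visits, Hoeffding's inequality gives $N'(\widehat Q_h-Q_h^\circ)^2\le\ell$ except with probability $2e^{-2\ell}$. Conditioning only on states gives the same bound for $\widehat V_h$.

Let $\sigma_N^2$ be the empirical mean of $\sum_h(A_h^\circ)^2$. Summing these bounds and using the triangle inequality gives $|\widetilde\sigma-\chi-\sigma_N|\le2\chi$. Bernstein's inequality for each $(A_h^\circ)^2\in[0,1]$ gives $|\sigma_N^2-\sigma^2|\le\sigma^2/2+CH\nu^2$, except with probability $2He^{-\ell}$. The claims follow because $H\nu^2\le\chi^2\le\widetilde\sigma^2$. ∎

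**Lemma 11.** There is an absolute constant $\eta_0\le1/2$ with the following property. Condition on the first two parts and suppose $\eta\le\eta_0$. With probability at least $1-12kHe^{-\ell}$, the vector $\Delta=J(\widehat\pi)-z^\dagger$ satisfies
$$\langle u,\Delta\rangle\le C(\kappa+\sigma\nu)-\eta\sigma^2/2,\qquad \|\Delta\|\le C(\kappa+\nu+\eta\sigma).$$

*Proof.* Let $x$ be $x^\circ$ or one of the $k$ coordinate signals, and let $\widehat{\mathbb E}$ average over the third part. Let $V_h'$ and $A_h'$ be the true value and advantage functions of $\widehat\pi$. Define
$$e_h=V_h'-V_h,\qquad \xi_h=e_{h+1}-e_h,\qquad D_h=A_h'-A_h=\mathbb E[\xi_h|s_h,a_h],$$
$$W_h=\frac{1-\eta G_h}{1-\eta V_h^\circ}\in[0,2],\qquad B_h=\frac{A_h^\circ}{1-\eta V_h^\circ}.$$
The Markov property gives $\mathbb E[W_h|s_h,a_h]=1-\eta B_h$. Also $|B_h|\le2|A_h^\circ|$.

*Step 1: an identity.* We have $\sum_a\widehat\pi_h(a|s)A_h'(s,a)=0$ at every state. By the definition of $\widehat\pi$, it follows that $\widehat{\mathbb E}[gW_hA_h']=0$ for every function $g$ of $s_h$. Hence
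$$-\mathbb E[gA_h']=(\widehat{\mathbb E}-\mathbb E)[gW_hA_h']-\eta\,\mathbb E[gB_hA_h'].\tag{2}$$

*Step 2: uniform concentration.* Let $P_h$ be the transition kernel, and consider the functions
$$f=g(s_h)W_h\big(\iota A_h+(P_hv)(s_h,a_h)-v'(s_h)\big),\qquad \iota\in\{0,1\},\quad g,v,v'\in[-1,1]^S.$$
They satisfy $|f|\le6$. Rounding $g,v,v'$ to multiples of $1/N$ changes $f$ by $\mathcal O(1/N)$ uniformly, and leaves $(2N+1)^{3S}\le e^{3S\ell}$ choices. Apply Bernstein's inequality, a union bound, and the arithmetic–geometric mean inequality. Except with probability $4H(k+1)e^{-\ell}$,
$$|(\widehat{\mathbb E}-\mathbb E)f|\le\|f\|_2^2/448+CS\nu^2\tag{3}$$
for all $h$, all $k+1$ signals, and all such $f$. The class contains $W_hD_h$, and it contains $gW_hA_h'$ whenever $|g|\le1$.

*Step 3: stability of advantages.* We claim that
$$\sum_h\|D_h\|_2^2\le C(\kappa+\eta^2\sigma^2).\tag{4}$$
On $[0,1]$, the function $q(y)=1+2y-y^2$ is increasing, is $2$-Lipschitz, and takes values in $[1,2]$. Put
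$$\Phi_h=\frac{e_h^2}{q(V_h)},\qquad g_h=\frac{e_h}{q(V_h)},\qquad q^+=q(x_h+V_{h+1}).$$
Then $\theta:=q^+-q(V_h)=2(1-V_h)\zeta_h-\zeta_h^2$ satisfies $|\theta|\le2|\zeta_h|$. Since $x_h\ge0$, we have $\Phi_{h+1}\ge e_{h+1}^2/q^+$. Expanding $e_{h+1}=g_hq^++(\xi_h-g_h\theta)$ gives
$$\Phi_{h+1}-\Phi_h\ge2g_h\xi_h-2g_h^2(1-V_h)\zeta_h+\Gamma_h,\qquad \Gamma_h:=g_h^2\zeta_h^2+\frac{(\xi_h-g_h\theta)^2}{q^+}.$$
By Cauchy–Schwarz,
$$\xi_h^2\le\big(|\xi_h-g_h\theta|+2|g_h\zeta_h|\big)^2\le6\Gamma_h.$$
Thus $\mathcal E_h:=\|\xi_h\|_2^2+\|g_h\zeta_h\|_2^2\le7\,\mathbb E\Gamma_h$. Both $\zeta_h$ and $A_h$ have conditional mean zero given $s_h$. Taking expectations therefore yields
$$\mathcal E_h/7\le\mathbb E\Phi_{h+1}-\mathbb E\Phi_h-2\,\mathbb E[g_hA_h'].$$
Jensen's inequality and $|g_h|\le1$ give $\|g_hA_h'\|_2^2\le2\mathcal E_h$. By (2) and (3),
$$-2\,\mathbb E[g_hA_h']\le\frac{\mathcal E_h}{28}+CS\nu^2+4\eta\|A_h^\circ\|_2\sqrt{2\mathcal E_h}\le\frac{\mathcal E_h}{14}+C\big(S\nu^2+\eta^2\|A_h^\circ\|_2^2\big).$$
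Now sum over $h$, using $\Phi_{H+1}=0$, $\Phi_1\ge0$, and $\|D_h\|_2^2\le\mathcal E_h$. This proves (4).

*Step 4: the value difference.* Telescoping $V'$ along a trajectory of $\pi^\dagger$ shows that the expected total of $x$ under $\widehat\pi$, minus that under $\pi^\dagger$, equals $-\sum_h\mathbb EA_h'$. By (2) with $g=1$, this difference is
$$(\widehat{\mathbb E}-\mathbb E)Z-\eta\sum_h\mathbb E[B_hA_h]+\sum_h\Big((\widehat{\mathbb E}-\mathbb E)[W_hD_h]-\eta\,\mathbb E[B_hD_h]\Big),\tag{5}$$
where $Z=\sum_hW_hA_h$. By (3) and (4), the last sum has absolute value at most $C(\kappa+\eta^2\sigma^2)$.

The function $Z$ does not depend on the third part, and $|Z|\le2H$. The process $M_i=\sum_{h\le i}A_h/(1-\eta V_h^\circ)$ is a martingale. Summation by parts gives
$$Z=M_H-\eta\sum_ix_i^\circ M_i,$$
so $|Z|\le2\max_i|M_i|$. Doob's inequality yields $\|Z\|_2\le8\sigma_x$. By Bernstein's inequality, the first term of (5) has absolute value at most $C(\sigma_x\nu+\kappa)$, except with probability $2e^{-\ell}$ per signal.

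The middle term of (5) always has absolute value at most $2\eta\sigma$. For $x=x^\circ$, it is at most $-\eta\sigma^2$. Choosing $\eta_0$ so that $C\eta_0\le1/2$ proves both claims. ∎

### C.2 Proof of Theorem 5

By Hoeffding's inequality, $\|\widehat z-z^\dagger\|\le\nu$ except with probability $2ke^{-2\ell}$. Take $c\le\eta_0$. This event and the conclusions of both lemmas hold together with probability at least $1-20kHNe^{-\ell}=1-\delta$.

On this event, $z^\dagger$ is a candidate in Step 1. Let $\varepsilon,\omega,p$ refer to the selected point $z$. Then $\|z^\dagger-z\|\le2\nu$ and $\varepsilon(z^\dagger)\ge31\varepsilon/32$. The cube of radius $\varepsilon(z^\dagger)$ about $z^\dagger$ lies in $\mathcal C$, so (1) gives
$$\langle u,z^\dagger-z\rangle\le\varepsilon-\varepsilon(z^\dagger)\le\varepsilon/32.$$
Put $y=z^\dagger-z+2\Delta$. It suffices to prove $z+y\in\mathcal C$. By Lemma 11, for an absolute constant $C_1$,
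$$\langle u,y\rangle\le\frac\varepsilon{32}+C_1(\kappa+\sigma\nu)-\eta\sigma^2,\qquad \|y\|\le C_1(\kappa+\nu+\eta\sigma).\tag{6}$$
Admissibility gives $\nu^2\le\kappa\le\varepsilon/C_0$. Below we first take $c$ small and then $C_0$ large.

*Case 1: (P) holds at $z$.* Since $\eta\varepsilon/p\le c$, for $c\le1/(24C_1^2)$ we have
$$\frac{4\varepsilon}{p}\|y\|^2\le12C_1^2\,\frac{\varepsilon}{p}(\kappa^2+\nu^2)+\frac{\eta\sigma^2}{2}.$$
Also $C_1\sigma\nu-\eta\sigma^2/2\le C_1^2\nu^2/(2\eta)$. Hence
$$\langle u,y\rangle+\frac{4\varepsilon}{p}\|y\|^2\le\frac\varepsilon{32}+C\left(\kappa+\frac{\nu^2}{\eta}+\frac{\varepsilon(\kappa^2+\nu^2)}{p}\right).$$
We have $\nu^2\le p/C_0$ and $p\ge\varepsilon^2$, so the expression in parentheses is at most $4\varepsilon/(cC_0)$. Proposition 4(i) applies.

*Case 2: only (W) holds at $z$.* Lemma 10 gives $\eta\sigma\le Cc\,\omega$. Moreover, $\nu\le\omega/\sqrt{C_0}$ and $\kappa\le\omega/C_0$. Thus (6) yields $\|y\|\le\omega/64$. It remains to bound $C_1\sigma\nu-\eta\sigma^2$.

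- If $\eta=c$, it is at most $C_1^2\nu^2/(4c)\le C_1^2\varepsilon/(4cC_0)$.
- If $\sigma\le\chi$, it is at most $C_1\chi\nu\le C_1\varepsilon/C_0$.
- Otherwise, Lemma 10 gives $\eta\sigma=c\,\omega\sigma/\widetilde\sigma\ge c\,\omega/(2C)\ge C_1\nu$, so it is nonpositive.

In each case $\langle u,y\rangle\le\varepsilon/16$, and Proposition 4(ii) applies. ∎

## Appendix D. Proof of Theorem 6

Here $N$ denotes the size of the whole log. Fix a direction $v$ with $\|v\|=1$, and let $L=\lfloor H/2\rfloor$. In each instance below, the first $L$ steps lead to an absorbing state labeled by an outcome $Y\in\{-1,0,1\}$.

The $i$-th reward or cumulative cost equals $z_i$ during the first $L$ steps, and $z_i+HYv_i/(8(H-L))$ afterwards. A stepwise cost applies at step $H$ and equals $z_i+Yv_i/8$. All these values lie in $[0,1]$, and $J(\pi)=z+(\mathbb E_\pi Y)v/8$. Writing $R_\pm=R_z(\pm v)$, we find that $\pi$ is acceptable exactly when
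$$-8R_-\le\mathbb E_\pi Y\le8R_+.\tag{7}$$
Every demonstrator below has $\mathbb EY=0$, and plays a fixed action wherever actions have no effect. Spare states are unreachable and spare actions are duplicates.

### D.1 The Depth Term

Choose $v$ with $R_+=\varepsilon$. Use one ordinary state, one absorbing error state, and $S-2$ rare states. Put $K=L(S-2)$ and $\alpha=65\varepsilon/K$.

At each step $h\le L$ before an error, each rare state has probability $\alpha$, independently of the past. The ordinary state takes the remaining probability. Each rare pair $(h,s)$ has an independent, uniformly random correct action among two, and the other action leads to the error state. Set $Y=1$ after an error and $Y=0$ otherwise. The demonstrator always acts correctly.

Suppose $N\le1/(4\alpha)$. The expected number of logged rare pairs is at most $K/4$. With probability at least $1/2$, the set $\mathcal U$ of unlogged rare pairs therefore has size at least $K/2$. An error-free state sequence then meets $\mathcal U$ with probability at least $1-e^{-\alpha K/2}\ge\alpha K/4$.

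Pair each assignment of correct actions with the assignment obtained by flipping it on $\mathcal U$. Given the log, the two are equally likely. Run the returned policy in both with shared randomness. Whenever the error-free sequence meets $\mathcal U$, at least one run errs at or before the first meeting. One of the two instances thus has $\mathbb E_\pi Y\ge\alpha K/8>8\varepsilon$.

The rule fails with probability at least $1/4$, which gives $N^*=\Omega(HS/\varepsilon)$.

### D.2 The Width Term

By D.1, we may assume $\omega\le1/132$. Choose $v$ with $R_++R_-\le2\omega$. The first action $a\in\{-1,1\}$ produces $Y\in\{-1,1\}$ with mean $(a-\vartheta)/2$. The demonstrator's first action has mean $\vartheta$, where $\vartheta\in\{0,33\omega\}$.

By (7), a policy is acceptable exactly when its mean first action lies in $[\vartheta-16R_-,\vartheta+16R_+]$. The two intervals are disjoint, so a successful rule distinguishes the two instances.

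In both instances, the four probabilities of $(a,Y)$ are at least $9/128$, and they differ between instances by $\mathcal O(\omega)$. The relative entropy between the logs is therefore $\mathcal O(N\omega^2)$. Pinsker's inequality gives $N^*=\Omega(\omega^{-2})$.

### D.3 The Power Term

Assume $p<\infty$, and choose $v$ with $R_+\le R_-$ and $R_+R_-\le2p$. Suppose a rule succeeds with $1\le N<10^{-5}/p$.

*The instances.* Draw uniformly random disjoint action sets $\mathcal A_1$ and $\mathcal A_{-1}$, each of size $100N^2$, and call their union the support. The demonstrator's first action is uniform on the support. An action of type $U\in\{-1,1\}$, meaning one in $\mathcal A_U$, produces $Y\in\{-1,1\}$ with mean $\beta U$. We use two families.

- In family I, $\beta=1$, and actions outside the support produce $Y=-1$.
- In family II, $\beta=\frac12\sqrt{R_+/R_-}$, and actions outside the support produce $Y=1$.

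*Reduction to logged actions.* The logged first actions $a^1,\dots,a^N$ are distinct except with probability $1/400$. Since $p\ge\varepsilon^2$ and $|\mathcal A|\ge\varepsilon^{-5}$, we have
$$\frac{200N^2}{|\mathcal A|-N}\le\frac{\varepsilon}{400}.$$
Given the log, unlogged actions are exchangeable. By Markov's inequality, the returned policy puts first-action mass at most $\varepsilon$ on unlogged support actions, except with probability $1/400$.

Move all mass on unlogged actions to $a^1$, and let $w_t$ be the resulting mass on $a^t$. The probability vector $w$ depends only on the log and the rule's random seed. Let $U_t$ be the type of $a^t$, and set $X=\beta\sum_tw_tU_t$.

Outside the two exceptional events, $X\ge\mathbb E_\pi Y-2\varepsilon$ in family I and $X\le\mathbb E_\pi Y+2\varepsilon$ in family II. When two logged actions coincide, redefine $w$ and $X$ after replacing the labels $a^t$ by fresh, uniformly random distinct labels. By (7) and $\varepsilon\le R_+$,
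$$\Pr\nolimits_{\rm I}(X<-10R_-)\le0.015,\qquad \Pr\nolimits_{\rm II}(X>10R_+)\le0.015.\tag{8}$$

*Indistinguishability.* After this replacement, the labels are uniformly random, distinct, and independent of the i.i.d. pairs $(U_t,Y_t)$. Each $Y_t$ is a uniform sign in both families. Hence $\bar Y=\sum_tw_tY_t$ has the same law in both. In family I we have $X=\bar Y$, so
$$\Pr\nolimits_{\rm II}(\bar Y\ge-10R_-)\ge0.985.\tag{9}$$

*Anti-concentration.* In family II, condition on the labels, the outcomes, and the seed. The types are then independent with means $\beta Y_t$. Write
$$X=\beta^2\bar Y+\beta\,\Xi,\qquad \Xi=\sum_tw_t(U_t-\beta Y_t).$$
Each $U_t-\beta Y_t$ has mean zero, absolute value at most $3/2$, and variance $1-\beta^2\ge3/4$. Its fourth moment is thus at most three times its squared variance. Consequently,
$$s^2:=\mathbb E\,\Xi^2\ge\frac3{4N},\qquad \mathbb E\,\Xi^4\le3s^4.$$
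Hölder's inequality gives $\mathbb E|\Xi|\ge s/\sqrt3$, so $\mathbb E\,\Xi^+\ge s/(2\sqrt3)$. The Paley–Zygmund inequality applied to $\Xi^+$ yields
$$\Pr\left(\Xi\ge\frac1{8\sqrt N}\right)\ge\frac1{48}.$$
Combining this with (9), with probability at least $0.985/48>0.02$ in family II,
$$X\ge-\frac52R_++\frac1{16}\sqrt{\frac{R_+}{NR_-}}>10R_+.$$
The last step uses $NR_+R_-<1/50000$. This contradicts (8), so $N^*=\Omega(1/p)$. ∎
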